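# SECOND ORDER OPTIMALITY CONDITIONS WITHOUT A CONSTRAINT QUALIFICATION FOR ELLIPTIC CONTROL PROBLEMS WITH FINITELY MANY POINTWISE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the distributed control of a semilinear elliptic equation in dimension two or three, with bounds on the control, finitely many pointwise equality and inequality state constraints, and a cost integrand that is uniformly convex in the control. We derive second order conditions for $L^2$-local solutions without any constraint qualification. Apart from a trivial case, a local solution is either Lipschitz, and then the classical conditions apply, or a bang-bang control with no Lagrange multiplier. For controls of the second kind we give an explicit second order form on a new critical cone. Its nonnegativity is necessary for optimality. Its coercivity in a weighted $L^1$ norm is sufficient, and is equivalent to quadratic growth, in that norm, of the cost excess plus the constraint violation. Coercivity is also equivalent to strict positivity together with the convergence of one integral over the switching set. If that integral diverges, such growth is impossible and we obtain only the necessary condition.

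**Mathematics Subject Classification.** 49K20, 49K30, 35J61.

## 1. INTRODUCTION

This paper deals with the control of a semilinear elliptic equation when the control lies between two bounds and the state is prescribed, or bounded from above, at finitely many points. Casas [3] obtained necessary and sufficient second order conditions for this problem. When the cost integrand is uniformly convex in the control, they differ only in the strictness of an inequality. His necessary condition requires a regularity assumption, recalled in (3.1), and his sufficient condition requires a Lagrange multiplier. We keep the problem and the uniform convexity, and we remove both requirements. Local optimality is understood in the $L^2$ sense.

The local solutions left out in [3] are, apart from trivial cases, bang-bang controls that switch on the nodal set $\Sigma$ of a linear combination $\varphi$ of Green functions. We call them abnormal. Example 4.1 shows that they occur, even as strict local solutions that are not isolated in the feasible set. At an abnormal control the linearized constraints admit no nonzero direction in $L^2(\Omega)$. Conditions posed on the usual critical cone therefore cannot decide optimality, even in Fritz John form.

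Our critical directions are functions $h(x,\xi)$ of a point $x$ where $\varphi$ vanishes and of a control level $\xi$. They describe the displacement of each level set of the control, so they can move the jump and also spread it. On the resulting cone we define an explicit form $Q$. We prove that $Q\ge0$ is necessary (Theorem 4.2) and that coercivity of $Q$ characterizes a quadratic growth property (Theorems 4.3 and 4.4). These statements allow $\Sigma$ to have singular points, to reach the boundary and to contain constraint points. Coercivity does force a weighted integral of $1/|\nabla\varphi|$ over $\Sigma$ to be finite. When it is finite, the two conditions read $Q\ge0$ and $Q>0$ on the same cone. When it is infinite, we do not obtain a sufficient condition.

The second order theory of state constrained problems in [4–7] also starts from a Lagrange multiplier. For bang-bang controls without state constraints, directions concentrated on the switching set were introduced by Casas, Wachsmuth and Wachsmuth [9]. Conditions without gap were then obtained by Christof and Wachsmuth [10] and by Wachsmuth and Wachsmuth [20]. We owe to these papers the use of such directions and the compactness argument for sufficiency. Their explicit formulas assume that the gradient of the switching function does not vanish on its zero set, and their sufficient conditions use a linear bound for the measure of its sublevel sets. Here such a bound is derived from the surface integral (Theorem 3.2), and the convergence of the integral is shown to be necessary for growth.

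Maximizing over Fritz John multipliers, and measuring growth by cost excess plus constraint violation, are ideas from the theory of Levitin, Milyutin and Osmolovskii [16]. See Osmolovskii [19] for discontinuous controls of ordinary differential equations and Arutyunov [2] for abnormal points of smooth abstract problems.

Section 2 states the problem and gives estimates for the state. Section 3 classifies the local solutions and studies the switching set. Section 4 contains the second order conditions and the example.

## 2. THE CONTROL PROBLEM

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be bounded, open and connected, with boundary $\Gamma$ of class $C^{1,1}$. Put $\rho(x)=\operatorname{dist}(x,\Gamma)$. Let
$$Ay=-\sum_{i,j=1}^n\partial_{x_j}[a_{ij}\partial_{x_i}y]+a_0y$$
be uniformly elliptic, with $a_{ij}\in C^{0,1}(\bar\Omega)$ and $0\le a_0\in L^\infty(\Omega)$. Given $\alpha,\beta\in C^{0,1}(\bar\Omega)$ with $\alpha<\beta$ on $\bar\Omega$, set $\mathcal U=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\}$. The state $y_u$ solves
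$$Ay_u+f(\cdot,y_u)=u\ \text{ in }\Omega,\qquad y_u=0\ \text{ on }\Gamma .$$
For distinct points $x_j\in\Omega$ and numbers $\sigma_j$, let $G_j(u)=y_u(x_j)-\sigma_j$. The problem is
$$(\mathrm P)\quad\begin{cases}\min J(u)=\displaystyle\int_\Omega L(x,y_u,u)\,dx,\qquad u\in\mathcal U,\\[1mm] G_j(u)=0\ \ (1\le j\le n_e),\qquad G_j(u)\le0\ \ (n_e<j\le m).\end{cases}$$
The following assumptions on the Carathéodory functions $f$ and $L$ hold throughout. They are (A1), (A2) and (3.8) of [3]. The exponent $p_0>n$ is fixed.

**(A1)** $f$ is $C^2$ in $y$, $f(\cdot,0)\in L^{p_0}(\Omega)$ and $f_y\ge0$. For $y$ in bounded sets, and uniformly in $x$, the derivatives $f_y$ and $f_{yy}$ are bounded and $f_{yy}$ is Lipschitz in $y$.

**(A2)** $L$ is $C^2$ in $(y,u)$ and $L(\cdot,0,0)\in L^1(\Omega)$. Uniformly for $(y,u)$ in bounded sets, $|L_y|$ is dominated by a function in $L^{p_0}(\Omega)$, $L_u$ is Lipschitz in $x$, and $D^2_{(y,u)}L$ is bounded and Lipschitz in $(y,u)$ with constants independent of $x$.

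**(A3)** $L_{uu}\ge\lambda_L>0$.

A *local solution* is a feasible control that minimizes $J$ among the feasible controls in some $L^2(\Omega)$-neighborhood of it. We fix a feasible control $\bar u$ with state $\bar y$. Constraints that are inactive at $\bar u$ hold near $\bar u$, so we discard them and assume $G(\bar u)=0$, where $G=(G_1,\dots,G_m)$. Put
$$P=\{\sigma\in\mathbb R^m:\sigma_j=0\ (j\le n_e),\ \sigma_j\ge0\ (j>n_e)\},\qquad P^+=\{\lambda\in\mathbb R^m:\lambda_j\ge0\ (j>n_e)\}.$$
The state constraints then read $G(u)\in-P$.

Let $\mathcal A=A+f_y(\cdot,\bar y)$, with Dirichlet conditions and Green function $g$. Thus $z_v=\int_\Omega g(\cdot,x)v(x)\,dx$ solves $\mathcal Az_v=v$. Set
$$\varphi_j=g(x_j,\cdot),\qquad\varphi^\lambda=\sum_{j=1}^m\lambda_j\varphi_j,\qquad W=\sum_{j=1}^m\varphi_j,\qquad\|v\|_W=\int_\Omega W|v|\,dx .$$
Then $G_j'(\bar u)v=\int_\Omega\varphi_jv\,dx$. Let $\varphi_0\in W^{2,p_0}(\Omega)\cap H_0^1(\Omega)$ solve $\mathcal A^*\varphi_0=L_y(\cdot,\bar y,\bar u)$, and define the continuous function
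$$\ell(x,\xi)=L_u(x,\bar y(x),\xi)+\varphi_0(x).$$
We write $\bar f_{yy}=f_{yy}(\cdot,\bar y)$.

We use freely the $W^{2,r}$ estimates, the strong maximum principle and Hopf's lemma [14], as well as the following classical bounds [12, 15, 17]. Let $E(r)=1/r$ if $n=3$ and $E(r)=1+|\log r|$ if $n=2$, and let $g_0$ be the Green function of $A$. Then
$$0<g(x',x)\le g_0(x',x)\le CE(|x-x'|),\qquad\varphi_j\asymp E(|\cdot-x_j|)\text{ near }x_j,\qquad\varphi_j\asymp\rho\text{ near }\Gamma.\tag{2.1}$$
Here $\asymp$ means that the quotient lies between two positive constants. Away from $x_j$, the function $\varphi_j$ is $C^{1,1/2}$ up to $\Gamma$. In the next two lemmas $m\ge1$.

**Lemma 2.1.** *For $u\in\mathcal U$ put $v=u-\bar u$, $\eta=y_u-\bar y$ and $R=f(\cdot,y_u)-f(\cdot,\bar y)-f_y(\cdot,\bar y)\eta$. Then $\|\eta\|_\infty\le C\|v\|_{L^2}$, $\eta=z_v-z_R$, and*
$$G_j(u)=\int_\Omega\varphi_j(v-R)\,dx,\qquad|R-\tfrac12\bar f_{yy}\eta^2|\le C|\eta|^3,\tag{2.2}$$
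$$\int_\Omega(1+W)\eta^2dx\le C\|\eta\|_\infty\|v\|_W,\qquad\|\eta-z_v\|_\infty\le C\|\eta\|_\infty\|v\|_{L^1},\tag{2.3}$$
$$J(u)-J(\bar u)=\int_\Omega\int_{\bar u(x)}^{u(x)}\ell(x,\xi)\,d\xi\,dx+O(\|\eta\|_\infty\|v\|_{L^1}).\tag{2.4}$$

*Proof.* We have $A\eta+c\eta=v$ with some bounded $c\ge0$, so $|\eta|\le\int g_0(\cdot,x)|v(x)|\,dx$. Since $E(|\cdot|)$ is locally square integrable, $\|\eta\|_\infty\le C\|v\|_{L^2}$ and $\|\eta\|_{L^2}\le C\|v\|_{L^1}$. The identity $\mathcal A\eta=v-R$ and (A1) give (2.2). They also give $\|z_R\|_\infty\le C\|\eta\|_\infty\|\eta\|_{L^2}$, and hence the second estimate in (2.3).

The solution $\psi\in H^1_0(\Omega)$ of $A^*\psi=1+W\in L^2(\Omega)$ is bounded, and is $C^1$ near $\Gamma$. Thus $\psi\le C\rho\le CW$ and $\int(1+W)|\eta|\le\int\psi|v|\le C\|v\|_W$. This proves the first estimate in (2.3). Finally,
$$\int_\Omega[L(x,y_u,u)-L(x,\bar y,u)]\,dx=\int_\Omega\varphi_0(v-R)\,dx+O\Big(\int_\Omega|\eta|(|\eta|+|v|)\,dx\Big),$$
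and (2.4) follows. □

**Lemma 2.2.** *The map $x\mapsto g(\cdot,x)$, extended by zero to $\Gamma$, is continuous from $\bar\Omega\setminus\{x_1,\dots,x_m\}$ into $L^2(W\,dx)$. Fix $\varphi=\varphi^\lambda$ and put $\|z\|_\varphi^2=\int_\Omega|\varphi|z^2dx$. Then*
$$\|g(\cdot,x)\|_\varphi\le C\big(W(x)+|\varphi(x)|^{1/2}\big).\tag{2.5}$$

*Proof.* The function $g(x',\cdot)$ is continuous off $x'$. By (2.1), the functions $Wg(\cdot,x)^2$ are uniformly integrable while $x$ stays away from the points $x_j$. This proves continuity.

Choose $0<4\rho_0<r_0<1$ such that $\{\rho\le\rho_0+r_0\}$ contains no $x_j$. If $\rho(x)\ge\rho_0$, then (2.1) gives
$$\|g(\cdot,x)\|^2_\varphi\le C\Big(1+\sum_j\big|\log|x-x_j|\big|\Big)\le CW(x)^2.$$
Now let $\rho=\rho(x)<\rho_0$ and $r=|x-x'|$. For $r\ge4\rho$, the boundary gradient estimate for $g(x',\cdot)$ in $B_{3r/4}(x)\cap\Omega$ gives $g(x',x)\le C\rho E(r)/r$. Since $\varphi$ is $C^{1,1/2}$ near $\Gamma$ and vanishes on $\Gamma$, we have $|\nabla\varphi(x)|\le|\varphi(x)|/\rho+C\rho^{1/2}$. Therefore
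$$|\varphi(x')|\le C(r+\rho)\big(|\varphi(x)|/\rho+(r+\rho)^{1/2}\big)\qquad(r<r_0).$$
Each of the regions $r<4\rho$ and $r\ge r_0$ contributes at most $C\rho^2$ to $\|g(\cdot,x)\|_\varphi^2$. The remaining region contributes at most
$$C\rho^2\int_{4\rho}^{r_0}\big(|\varphi(x)|/\rho+r^{1/2}\big)E(r)^2r^{n-2}dr\le C\big(|\varphi(x)|\,\rho|\log\rho|+\rho^2\big).$$
Since $\rho\le CW(x)$, this proves (2.5). □

We shall combine this lemma with an elementary fact. If measures on a compact set converge weakly\*, then the integrals of a continuous function with values in a Hilbert space converge in norm.

## 3. FIRST ORDER OPTIMALITY CONDITIONS

A *Lagrange multiplier* for $\bar u$ is a vector $\lambda\in P^+$ such that $(\ell(\cdot,\bar u)+\varphi^\lambda)(u-\bar u)\ge0$ a.e. for all $u\in\mathcal U$. The regularity assumption of [3] is
$$\exists\,\varepsilon>0\text{ and }w_j\in L^\infty(\Omega)\text{ vanishing outside }\{\alpha+\varepsilon<\bar u<\beta-\varepsilon\},\text{ with }G_i'(\bar u)w_j=\delta_{ij}.\tag{3.1}$$
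We need three results from [3, Theorems 3.1, 3.2 and 3.4]:

- a continuous feasible control other than $\alpha$ and $\beta$ satisfies (3.1);
- a local solution satisfying (3.1) has a Lagrange multiplier;
- a feasible control with a Lagrange multiplier is Lipschitz.

We also use the unique continuation theorem of Garofalo and Lin [13] in the following form. The planar case follows by adding a variable.

**(UC)** *Let $\psi\not\equiv0$ solve $-\operatorname{div}(a\nabla\psi)+b\cdot\nabla\psi+c\psi=0$ in a connected open set, where $a$ is symmetric, Lipschitz and uniformly elliptic, and $b,c$ are bounded. For each compact subset $K$ there are $C,r_0>0$, depending on $\psi$, with $\sup_{B_{2r}(x)}|\psi|\le C\sup_{B_r(x)}|\psi|$ for $x\in K$ and $r\le r_0$. Moreover $\psi\ne0$ a.e.*

The antisymmetric part of $(a_{ij})$ contributes only a bounded first order term. Hence $\varphi^\lambda\ne0$ a.e. whenever $\lambda\ne0$.

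We call the feasible control $\bar u$ **abnormal** if there is $\lambda\in P^+$ such that $\varphi^\lambda$ takes both signs and
$$\bar u=\alpha\ \text{ a.e. in }\{\varphi^\lambda>0\},\qquad\bar u=\beta\ \text{ a.e. in }\{\varphi^\lambda<0\}.\tag{3.2}$$

**Theorem 3.1.** *If $\bar u$ is a local solution of* (P), *then one of the following holds.*

(a) *$\bar u\in\{\alpha,\beta\}$ and there is no other feasible control.*

(b) *$\bar u$ is Lipschitz, satisfies (3.1) and has a Lagrange multiplier, possibly after deleting state constraints that hold on all of $\mathcal U$.*

(c) *$\bar u$ is abnormal.*

*An abnormal control is discontinuous and has no Lagrange multiplier.*

*Proof.* The Fritz John rule [11] provides $(\lambda_0,\lambda)\ne0$, with $\lambda_0\ge0$ and $\lambda\in P^+$, such that $(\lambda_0\ell(\cdot,\bar u)+\varphi^\lambda)(u-\bar u)\ge0$ for all $u\in\mathcal U$. If $\lambda_0>0$, then $\bar u$ is Lipschitz. If $\lambda_0=0$, then (3.2) holds with $\varphi^\lambda\ne0$ a.e., so $\bar u$ is abnormal or equals $\alpha$ or $\beta$. By the quoted results, it only remains to treat $\bar u\in\{\alpha,\beta\}$.

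If $\bar u=\alpha$, then $y_u>\bar y$ in $\Omega$ for every other $u\in\mathcal U$. This gives (a) if $m\ge1$, while (3.1) is void if $m=0$. If $\bar u=\beta$, then $y_u<\bar y$ for every other $u\in\mathcal U$. This gives (a) if $n_e\ge1$, and otherwise all state constraints can be deleted.

Finally, since $\Omega$ is connected, a continuous control that always lies on one of the two bounds equals $\alpha$ or $\beta$. An abnormal control is therefore discontinuous, and so it has no Lagrange multiplier. □

In the rest of this section $\bar u$ is abnormal. Let $s=1$ where $\bar u=\alpha$ and $s=-1$ where $\bar u=\beta$. Define
$$\Lambda_0=\{\lambda\in P^+:s\varphi^\lambda\ge0\text{ a.e.}\},\qquad e=G'(\bar u)s,\qquad\Lambda=\{\lambda\in\Lambda_0:\lambda\cdot e=1\}.$$
On $\Lambda_0$ we have $\lambda\cdot e=\|\varphi^\lambda\|_{L^1}$. Thus $\Lambda$ is nonempty, convex and compact, and it generates the cone $\Lambda_0$. Fix $\bar\lambda$ in the relative interior of $\Lambda$ and put $\varphi=\varphi^{\bar\lambda}$. There is $\varepsilon>0$ with $\bar\lambda+\varepsilon(\bar\lambda-\lambda)\in\Lambda$ for all $\lambda\in\Lambda$. Consequently
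$$0\le\theta_\lambda:=\varphi^\lambda/\varphi\le C\qquad\forall\lambda\in\Lambda.\tag{3.3}$$

The *switching set* $\Sigma=\{x\in\Omega:\varphi(x)=0\}$ is nonempty and lies at positive distance from the poles of $\varphi$. Set
$$O=\{x\in\bar\Omega\setminus\{x_1,\dots,x_m\}:|\varphi(x)|+|\nabla\varphi(x)|>0\},$$
$$\Sigma_r=\Sigma\cap O,\qquad\Gamma_r=\Gamma\cap O,\qquad Z=\Sigma_r\cup\Gamma_r .$$
Hopf's lemma shows that $\Gamma_r=\Gamma\setminus\bar\Sigma$. Hence $\Sigma_r$ and $\Gamma_r$ are disjoint $C^1$ hypersurfaces, closed in $O$, and $s=\operatorname{sign}\varphi$ extends continuously to $\Gamma_r$. We introduce two measures concentrated on $Z$:
$$d\omega=\frac{d\mathcal H^{n-1}}{|\nabla\varphi|},\qquad d\nu=W^2d\omega .$$
They are finite on compact subsets of $O$, but their total mass may be infinite. Note that $\nu(\Gamma)=0$.

Let $d(x)=\operatorname{dist}(x,\Sigma)$. Put $\kappa(x)=|\varphi(x)|/\min\{\rho(x),d(x)\}$ on $\Omega\setminus\Sigma$ and $\kappa(x)=|\nabla\varphi(x)|$ on $\Gamma_r$. Interior lower bounds for nodal area are well known; see [18]. We need the following version, which is valid up to $\Gamma$.

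**Lemma 3.1.** *There are $c,d_0>0$ such that every $x\in\bar\Omega$ with $0<d=d(x)\le d_0$ satisfies*
$$|\nabla\varphi|\le\kappa(x)/c\ \text{ on }B_{2d}(x)\cap\bar\Omega,\qquad\mathcal H^{n-1}(T_x)\ge cd^{n-1},$$
*where $T_x=\Sigma_r\cap B_{2d}(x)\cap\{\rho\ge cd\}$. In particular,*
$$\omega(T_x)\ge c^2d^{n-1}/\kappa(x).\tag{3.4}$$

*Proof.* (1) Let $M(x,r)=\sup_{B_r(x)\cap\Omega}|\varphi|$. We first show that
$$M(x,2r)\le CM(x,r)\qquad\text{for }x\in\bar\Sigma\text{ and }r\le r_0.\tag{3.5}$$
Away from $\Gamma$ this is (UC). Near $\Gamma$ we use a standard reflection; compare [1].

Write the equation in nondivergence form, with a symmetric Lipschitz leading matrix $a$ and bounded lower order coefficients. Changes of variables of class $C^{1,1}$ preserve this form. We may thus assume that locally $\Omega=\{(\tilde x,\tau):\tau>0\}$. Let $b=(a_{in}/a_{nn})_{i<n}$, evaluated at $\tau=0$, and let $b_\tau$ be its mollification at scale $\tau$. Since $b$ is Lipschitz, $(\tilde x,\tau)\mapsto(\tilde x-\tau b_\tau(\tilde x),\tau)$ is a local $C^{1,1}$ diffeomorphism. In the new variables, $a_{in}=0$ on $\{\tau=0\}$ for $i<n$.

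Reflect $\varphi$ and these coefficients oddly, and the other leading coefficients evenly. The extended function solves an equation covered by (UC). Bi-Lipschitz changes of variables preserve the doubling property, so a finite covering gives (3.5).

(2) Suppose that the lemma fails with $c=1/k$ at points $X_k$ with $d_k=d(X_k)\to0$. Let $\hat X_k\in\bar\Sigma$ be nearest to $X_k$, and put
$$\psi_k(y)=\frac{\varphi(\hat X_k+d_ky)}{M(\hat X_k,d_k)},\qquad Y_k=\frac{X_k-\hat X_k}{d_k}.$$
By (3.5) and the elliptic estimates, the $\psi_k$ are bounded in $C^{1,1/2}$ on bounded sets, up to the boundary. Along a subsequence, the rescaled domains converge to a set $H$, which is $\mathbb R^n$ or an open half-space. Moreover $Y_k\to Y_\infty\in\bar H$ and $\psi_k\to\psi$ locally in $C^1$. The limit $\psi$ is nonzero, solves an elliptic equation with constant coefficients, and vanishes on $\partial H$ and at $0\in\bar H$. In particular it is analytic in $H$.

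The function $\psi_k$ has no interior zero in $B_1(Y_k)$, so $\psi$ does not change sign in $B_1(Y_\infty)\cap H$. Therefore $\psi(Y_\infty)\ne0$ if $Y_\infty\in H$, and $\nabla\psi(Y_\infty)\ne0$ if $Y_\infty\in\partial H$. In both cases $d_k\kappa(X_k)/M(\hat X_k,d_k)$ stays away from zero. Since $\nabla\psi_k$ is bounded on $B_3(0)$, the gradient estimate holds at $X_k$ with a constant independent of $k$.

Next, $\psi$ changes sign in $B_{1/2}(0)\cap H$. If $0\in H$, this follows from the maximum principle. Suppose that $0\in\partial H$. If $\hat X_k\in\Gamma$, then $\nabla\varphi(\hat X_k)=0$. Otherwise Rolle's theorem applies on the shortest segment from $\hat X_k$ to $\Gamma$. In either case $\nabla\psi(0)=0$, and Hopf's lemma forces a change of sign.

Choose a small ball in $\{\psi\ne0\}$ that touches the zero set of $\psi$ inside $B_{1/2}(0)\cap H$. By Hopf's lemma, $\nabla\psi\ne0$ at the touching point. For large $k$, the implicit function theorem gives a piece of the regular zero set of $\psi_k$ in $B_{1/2}(0)$ whose area and distance from the boundary are bounded below. After rescaling, the area estimate also holds with a constant independent of $k$. This is a contradiction. □

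**Theorem 3.2.** *Let $\bar u$ be abnormal. The following estimates hold for all compact $K\subset\bar\Omega$, with $C$ independent of $K$.*

(a) *If $\nu(\Sigma)<\infty$, then*
$$\limsup_{\tau\downarrow0}\frac1\tau\int_{K\cap\{|\varphi|<\tau W\}}W\,dx\le C\nu(K).$$

(b) *If $\omega(\Sigma)<\infty$, then $\omega(\Gamma)<\infty$ and*
$$\limsup_{\tau\downarrow0}\frac1\tau\,\big|K\cap\{|\varphi|<\tau\}\big|\le C\omega(K).$$

*Proof.* (a) Fix a small $\delta>0$. On $\{d\ge\delta\}$ we have $|\varphi|\ge c_\delta\rho$. By (2.1), the part of $\{|\varphi|<\tau W\}$ in this set lies in balls of radius $C_\delta\tau$ around the points $x_j$. Its contribution to the integral is $o(\tau)$.

Now let $x\in\Omega$ with $0<d=d(x)<\delta$, and put $W_x=W(x)\max\{1,d/\rho(x)\}$. From (2.1) we obtain, with constants independent of $\delta$,
$$W\ge cW_x\ \text{ on }T_x,\qquad\int_{B_{10d}(x)\cap\Omega}W\,dx'\le CW_xd^n .$$
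Near $\Gamma$ this follows from $W_x\asymp\max\{\rho(x),d\}$ and the definition of $T_x$. Near a point $x_j\in\Sigma$ it follows from $|x-x_j|\ge d$. Elsewhere $W\asymp1$. If also $|\varphi(x)|<\tau W(x)$, then $d\,\kappa(x)<\tau W_x$, and (3.4) gives
$$\nu(B_{2d}(x))\ge\frac{cW_x^2d^{n-1}}{\kappa(x)}\ge\frac c\tau\int_{B_{10d}(x)\cap\Omega}W\,dx' .$$
By Vitali's covering lemma, the points of $K$ of this kind contribute at most $C\tau\,\nu(\{\operatorname{dist}(\cdot,K)\le2\delta\})$. Recall that $|\Sigma|=0$. Let $\tau\to0$ and then $\delta\to0$.

(b) On $\Gamma\cap\{d\ge d_0\}$, $|\nabla\varphi|$ is bounded below. For the other points $x\in\Gamma_r$, (3.4) gives $1/|\nabla\varphi(x)|\le Cd(x)^{1-n}\omega(T_x)$. If $x'\in T_x$, then
$$cd(x)\le\rho(x')\le|x-x'|<2d(x).$$
For fixed $x'$, the points $x\in\Gamma_r$ with $x'\in T_x$ therefore satisfy $d(x)\asymp\rho(x')$ and fill an area at most $C\rho(x')^{n-1}$. Fubini's theorem yields $\omega(\Gamma)\le C+C\omega(\Sigma)$.

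Let $x\in\Omega$ with $0<|\varphi(x)|<\tau$. Then $\min\{d(x),\rho(x)\}$ tends to zero with $\tau$, uniformly in $x$. If $\rho(x)\ge d(x)/2$, take $r=2d(x)$. Then (3.4) gives $\omega(B_r(x))\ge cr^n/\tau$.

Otherwise take $r=2\rho(x)$. On $\Gamma\cap B_r(x)\subset\Gamma_r$ we have $|\nabla\varphi|\le C\tau/\rho(x)$. This follows from Lemma 3.1 if $d(x)\le d_0$, and from $|\varphi(x)|\ge c\rho(x)$ if $d(x)>d_0$. Again $\omega(B_r(x))\ge cr^n/\tau$. Vitali's lemma concludes the proof. □

**Corollary 3.1.** *Let $u_k\in\mathcal U\setminus\{\bar u\}$ converge to $\bar u$ in $L^2(\Omega)$. Put $v_k=u_k-\bar u$ and $t_k=(\int_\Omega|\varphi||v_k|\,dx)^{1/2}$. For compact $K\subset\bar\Omega$,*
$$\limsup_k\frac1{t_k}\int_KW|v_k|\,dx\le C\big(\nu(K)\limsup_k\|v_k\|_\infty\big)^{1/2}\qquad\text{if }\nu(\Sigma)<\infty,\tag{3.6}$$
$$\limsup_k\frac1{t_k}\int_K|v_k|\,dx\le C\omega(K)^{1/2}\qquad\text{if }\omega(\Sigma)<\infty.\tag{3.7}$$

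*Proof.* Since $\varphi\in L^2(\Omega)$ and $\varphi\ne0$ a.e., we have $0<t_k\to0$. For $a>0$,
$$\int_KW|v_k|\,dx\le\|v_k\|_\infty\int_{K\cap\{|\varphi|<at_kW\}}W\,dx+\frac{t_k}a .$$
Apply Theorem 3.2(a) and take the infimum over $a$. The proof of (3.7) is the same, with $1$ in place of $W$. □

## 4. SECOND ORDER OPTIMALITY CONDITIONS

We first record the result for case (b) of Theorem 3.1. It is due to Casas [3, Theorems 4.1 and 4.2], except that his growth estimate holds in an $L^\infty$-neighborhood. The passage to $L^2$ follows the method of [8]. For a Lagrange multiplier $\lambda$ put
$$C^0=\{v\in L^2(\Omega):v\ge0\text{ where }\bar u=\alpha,\ v\le0\text{ where }\bar u=\beta,\ G'(\bar u)v\in-P,\ J'(\bar u)v\le0\},$$
$$Q^0(v)=\int_\Omega\big[D^2_{(y,u)}L(x,\bar y,\bar u)(z_v,v)^2-(\varphi_0+\varphi^\lambda)\bar f_{yy}z_v^2\big]dx .$$
These are the critical cone and the Hessian of the Lagrangian used in [3].

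**Theorem 4.1.** *In case* (b) *of Theorem 3.1, $Q^0\ge0$ on $C^0$. Conversely, let $\bar u$ be a feasible control with a Lagrange multiplier, and suppose that $Q^0>0$ on $C^0\setminus\{0\}$. Then there are $\varepsilon,\delta>0$ such that*
$$J(u)\ge J(\bar u)+\delta\|u-\bar u\|_{L^2}^2\quad\text{for all feasible }u\text{ with }\|u-\bar u\|_{L^2}\le\varepsilon.\tag{4.1}$$

*Proof.* Only (4.1) needs proof. If it fails, there are feasible $u_k=\bar u+t_kv_k$ with $t_k\downarrow0$, $\|v_k\|_{L^2}=1$, $v_k\rightharpoonup v$ and $J(u_k)-J(\bar u)\le o(t_k^2)$. Then $(y_{u_k}-\bar y)/t_k\to z_v$ uniformly, and first order expansions give $v\in C^0$. Taylor's formula for $J+\lambda\cdot G$ gives
$$\int_\Omega a_kv_k^2\,dx-\int_\Omega av^2dx+Q^0(v)\le o(1).$$
Here $a=L_{uu}(\cdot,\bar y,\bar u)$, and the averaged coefficients $a_k\ge\lambda_L$ are bounded and converge to $a$ in measure. Since $\sqrt{a_k}\,v_k\rightharpoonup\sqrt a\,v$, we get $Q^0(v)\le0$, and so $v=0$. The same inequality now gives $\lambda_L\le0$, which is false. □

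From now on $\bar u$ is abnormal. Then $C^0=\{0\}$, because every $v\in C^0$ satisfies $\int|\varphi||v|=\bar\lambda\cdot G'(\bar u)v\le0$. We construct a larger cone. For $X\subset\bar\Omega$ let
$$D(X)=\{(x,\xi):x\in X,\ \alpha(x)\le\xi\le\beta(x)\},$$
and let $d\mu=d\xi\,d\omega(x)$ on $D(Z)$. For $h\in L^2(\mu)$ with $\|h\|_W:=\int W|h|\,d\mu<\infty$, define
$$G'h=\Big(\int\varphi_jh\,d\mu\Big)_{j=1}^m,\qquad z_h=\int g(\cdot,x)h(x,\xi)\,d\mu,\qquad J'h=\int\ell h\,d\mu .$$
Since $\varphi=0$ on $Z$, (2.5) gives $\|z_h\|_\varphi\le C\|h\|_W$. We use $J'h$ only when $h$ has compact support in $D(O)$ or when $\omega(\Sigma)<\infty$. In the latter case $\mu$ is finite, by Theorem 3.2(b).

The **critical cone** $\mathcal C$ consists of all $h\in L^2(\mu)$ with $\|h\|_W<\infty$ such that
$$\begin{cases}sh\ge0\ \text{ on }D(\Gamma_r),\\ G'h\in-P,\\ J'h\le0\quad\text{(imposed only if }\omega(\Sigma)<\infty).\end{cases}\tag{4.2}$$
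The quotient $\theta_\lambda$ in (3.3) extends continuously to $O$, and it equals $|\nabla\varphi^\lambda|/|\nabla\varphi|$ on $Z$. We set
$$Q_\lambda(h)=\int\theta_\lambda h^2d\mu-\int_\Omega\varphi^\lambda\bar f_{yy}z_h^2\,dx,\qquad Q(h)=\max_{\lambda\in\Lambda}Q_\lambda(h).\tag{4.3}$$

A direction $h$ acts by replacing, at each level $\xi$, the set $\{\bar u>\xi\}=\{\varphi<0\}$ with $\{\varphi<th(\cdot,\xi)\}$. Accordingly, for $h\in C_c(D(O))$ and $t>0$ we define on $D(\Omega)$
$$\chi_t^h(x,\xi)=1_{\{\varphi(x)<th(x,\xi)\}}-1_{\{\varphi(x)<0\}} .$$
Note that $s\chi_t^h\ge0$ a.e. Double integrals below are taken over $D(\Omega)$ with respect to $d\xi\,dx$.

**Lemma 4.1.** *Let $h\in C_c(D(O))$ and $\zeta\in C(D(O))$. Put $\hat h=h$ on $D(\Sigma_r)$ and $\hat h=s(sh)_+$ on $D(\Gamma_r)$. As $t\downarrow0$,*
$$\frac1t\iint\zeta\chi_t^h\to\int\zeta\hat h\,d\mu,\qquad\frac1t\iint\zeta|\chi_t^h|\to\int\zeta|\hat h|\,d\mu,\qquad\frac1{t^2}\iint\zeta\varphi\chi_t^h\to\frac12\int\zeta\hat h^2d\mu .$$
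*The convergence is uniform for $h$ in a bounded subset of a finite-dimensional space.*

*Proof.* By a partition of unity it suffices to work near a point of $Z$. There we take $C^1$ coordinates $(\tilde x,\varphi)$, in which $dx=j(\tilde x,\varphi)\,d\tilde x\,d\varphi$ with $j$ continuous and $j(\tilde x,0)\,d\tilde x=d\omega$. Substitute $\varphi=tr$ and $\xi=\alpha+\tau(\beta-\alpha)$. Then $\chi_t^h$ is supported in a bounded set and converges a.e. to $1_{\{r<h\}}-1_{\{r<0\}}$, with $h$ evaluated on $Z$. The variable $r$ ranges over $\mathbb R$ near $\Sigma_r$ and over $\{sr>0\}$ near $\Gamma_r$. Dominated convergence gives the three limits. The argument also applies to functions $h_t\to h$ that converge uniformly and have a common compact support. This gives the uniformity. □

**Lemma 4.2.** *Let $h\in\mathcal C$, $\gamma>Q(h)$ and $\varepsilon>0$. For all small $t>0$ there are $u_t\in\mathcal U$ such that $u_t\to\bar u$ in $L^2(\Omega)$ and*
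$$J(u_t)<J(\bar u),\qquad G(u_t)\in\tfrac12\gamma t^2e-P,\qquad\liminf_{t\downarrow0}\frac{\|u_t-\bar u\|_W}t\ge\|h\|_W-\varepsilon .$$

*Proof.* (1) *Reduction to a Lipschitz direction of descent.* Let $\mathcal D$ be the space of Lipschitz functions in $C_c(D(O))$, and let $\mathcal D_0$ be the subspace of those vanishing on $D(\Gamma_r)$. Put $Y=G'\mathcal D=G'\mathcal D_0\subset\mathbb R^m$, and let $\Pi:Y\to\mathcal D_0$ be a linear right inverse of $G'$.

By truncation and density there are $h_k\in\mathcal D$, with $sh_k\ge0$ on $D(\Gamma_r)$, that converge to $h$ in $L^2(\mu)$ and in $\|\cdot\|_W$. Thus $G'h\in Y$. After adding $\Pi(G'h-G'h_k)$, we may assume that $G'h_k=G'h$.

For a Lipschitz function $a\ge0$ with compact support in $O\cap\Omega$, put
$$h^a(x,\xi)=a(x)\Big(\frac{\alpha(x)+\beta(x)}2-\xi\Big).$$
This direction spreads the jump of $\bar u$ without moving it. Its integral in $\xi$ vanishes, and $\partial_\xi\ell\ge\lambda_L$ by (A3). Therefore
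$$G'h^a=0,\qquad z_{h^a}=0,\qquad J'h^a\le-\frac{\lambda_L}{12}\int(\beta-\alpha)^3a\,d\omega,\qquad\|h^a\|^2_{L^2(\mu)}\le C\int a^2d\omega.\tag{4.4}$$
Note that $\omega(\Sigma)>0$ by Lemma 3.1. If $\omega(\Sigma)<\infty$, then $J'h_k\to J'h\le0$. If $\omega(\Sigma)=\infty$, then $\int a\,d\omega$ can be made arbitrarily large while $\int a^2d\omega$ is arbitrarily small. In both cases we can choose $a_k$ with $J'(h_k+h^{a_k})<0$ and $h^{a_k}\to0$ in $L^2(\mu)$.

By (3.3) and (4.4), $Q(h_k+h^{a_k})\to Q(h)$. By Fatou's lemma, $\liminf\|h_k+h^{a_k}\|_W\ge\|h\|_W$. It is therefore enough to treat $h\in\mathcal C\cap\mathcal D$ with $J'h<0$.

(2) *Corrections of second order.* Let
$$N=Y^\perp=\{\lambda\in\mathbb R^m:\varphi^\lambda=0\text{ on }\Sigma_r\}.$$
By (3.3), $\Lambda\subset N$. For every $\lambda\in N$, the quotient $\theta_\lambda=\varphi^\lambda/\varphi$ is continuous on $O$. For $\tilde h\in\mathcal D$ we have $z_{\tilde h}\in L^2(W\,dx)$. Hence (4.3) defines a linear function of $\lambda\in N$, which we write as $Q_\lambda(\tilde h)=\lambda\cdot B(\tilde h)$ with $B(\tilde h)\in N$.

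Let $\mathcal K$ be the convex cone of vectors $G'(\bar u)w+\sigma$, where $\sigma\in P$ and $w$ is bounded, has compact support in $(O\cap\Omega)\setminus\Sigma$, and satisfies $sw\ge0$. Its dual cone is $\Lambda_0$. The vector $b=\frac12(\gamma e-B(h))$ satisfies
$$\lambda\cdot b=\tfrac12(\gamma-Q_\lambda(h))>0\qquad\forall\lambda\in\Lambda .$$
By separation, $b$ lies in the interior of $\mathcal K$. Choose a simplex with vertices in $\mathcal K$ and with $b$ in its interior. Its barycentric coordinates provide $r_2>0$ and affine maps $q\mapsto w_q$, $q\mapsto\sigma_q$, with values as in the definition of $\mathcal K$, such that
$$G'(\bar u)w_q+\sigma_q=b+q\qquad\text{for }q\in N,\ |q|\le r_2.\tag{4.5}$$
For $p\in Y$ put $h_p=h+\Pi p$. Choose $r_1>0$ so that $|p|\le r_1$ implies
$$|B(h_p)-B(h)|\le r_2,\qquad J'h_p\le\tfrac12J'h<0,\qquad\|h_p\|_W\ge\|h\|_W-\varepsilon.\tag{4.6}$$

(3) *Solving the constraints.* For $|p|\le r_1$ and $|q|\le r_2$ define
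$$u_{t,p,q}=\alpha+\int_\alpha^\beta1_{\{\varphi<th_p(\cdot,\xi)\}}\,d\xi+t^2w_q=\bar u+\int_\alpha^\beta\chi_t^{h_p}d\xi+t^2w_q .$$
For small $t$ the two perturbations have disjoint supports, so $u_{t,p,q}\in\mathcal U$.

For small $t$, the sets $\{\varphi=th_p(\cdot,\xi)\}$ are null. Indeed, on their part outside $\Sigma$, $|\nabla\varphi|$ is bounded below, while the Lipschitz constant of $th_p$ is $O(t)$. The gradient of $\varphi-th_p(\cdot,\xi)$ is thus nonzero a.e. there, although it vanishes a.e. on every level set. It follows that $(p,q)\mapsto u_{t,p,q}$ is continuous into $L^2(\Omega)$.

Write $v=u_{t,p,q}-\bar u$. All limits below are uniform in $(p,q)$. Lemma 4.1 gives $\|v\|_{L^1}=O(t)$ and $\|v\|_W/t\to\|h_p\|_W$. Together with Lemma 2.2 and (2.3), it also gives $\eta/t\to z_{h_p}$ in $L^2(W\,dx)$. From (2.2) and Lemma 4.1 we deduce
$$G(u_{t,p,q})=t(G'h+p)+o(t),$$
$$\lambda\cdot G(u_{t,p,q})=\tfrac12t^2Q_\lambda(h_p)+t^2\lambda\cdot G'(\bar u)w_q+o(t^2)\qquad(\lambda\in N).$$
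Put
$$F_t(p,q)=G(u_{t,p,q})-tG'h+t^2\sigma_q-\tfrac12\gamma t^2e,$$
and let $\pi_Y,\pi_N$ be the orthogonal projections. By (4.5),
$$t^{-1}\pi_YF_t\to p,\qquad t^{-2}\pi_NF_t\to q+\tfrac12\big(B(h_p)-B(h)\big).$$
By (4.6), for small $t$ the continuous map
$$(p,q)\mapsto\big(p-t^{-1}\pi_YF_t,\ q-t^{-2}\pi_NF_t\big)$$
sends $\{|p|\le r_1\}\times\{|q|\le r_2\}$ into itself. Brouwer's theorem gives a zero of $F_t$. Let $u_t$ be the corresponding control. Since $G'h\in-P$ and $\sigma_q\in P$, we have $G(u_t)\in\frac12\gamma t^2e-P$.

Finally, $\ell$ increases with $\xi$. Among the subsets of $[\alpha(x),\beta(x)]$ of given length, an initial interval therefore minimizes the integral of $\ell(x,\cdot)$. With (2.4) and (4.6) this yields
$$J(u_t)-J(\bar u)\le\iint\ell\chi_t^{h_p}+o(t)=tJ'h_p+o(t)<0.\qquad\square$$

**Theorem 4.2.** *If $\bar u$ is an abnormal local solution of* (P), *then*
$$Q(h)\ge0\qquad\forall h\in\mathcal C .$$

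*Proof.* If $Q(h)<0$, apply Lemma 4.2 with $\gamma=0$. The controls $u_t$ are feasible, converge to $\bar u$ and have smaller cost. □

We turn to sufficiency.

**Theorem 4.3.** *Let $\bar u$ be an abnormal feasible control such that*
$$\int_{\Sigma_r}\frac{W^2}{|\nabla\varphi|}\,d\mathcal H^{n-1}<\infty\qquad\text{and}\qquad Q(h)>0\quad\forall h\in\mathcal C\setminus\{0\}.\tag{4.7}$$
*Then there are $\varepsilon,\delta>0$ such that every $u\in\mathcal U$ with $\|u-\bar u\|_{L^2}\le\varepsilon$ satisfies*
$$(J(u)-J(\bar u))_++\operatorname{dist}(G(u),-P)\ge\delta\|u-\bar u\|_W^2.\tag{4.8}$$
*If $\omega(\Sigma)=\infty$, then $\bar u$ is the only feasible control in this neighborhood. If $\omega(\Sigma)<\infty$, then the feasible controls in it satisfy*
$$J(u)\ge J(\bar u)+\delta\|u-\bar u\|_{L^1}.$$
*In both cases $\bar u$ is a strict local solution and satisfies (4.1).*

*Proof.* Put $\vartheta=1$ if $\omega(\Sigma)<\infty$ and $\vartheta=0$ otherwise. We prove that, for some $\delta>0$ and all $u\in\mathcal U$ near $\bar u$,
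$$\vartheta\,(J(u)-J(\bar u))_+^2+\operatorname{dist}(G(u),-P)\ge\delta\int_\Omega|\varphi||u-\bar u|\,dx.\tag{4.9}$$
This implies all the assertions. Indeed, by Corollary 3.1 with $K=\bar\Omega$, near $\bar u$ the last integral dominates a multiple of $\|u-\bar u\|_W^2+\vartheta\|u-\bar u\|_{L^1}^2$. Moreover $|J(u)-J(\bar u)|\le1$ near $\bar u$, and $\|u-\bar u\|_{L^2}^2\le C\|u-\bar u\|_{L^1}$.

Suppose that (4.9) fails. With the notation of Corollary 3.1, there is a sequence $u_k\to\bar u$ with
$$\vartheta\,(J(u_k)-J(\bar u))_+=o(t_k),\qquad\operatorname{dist}(G(u_k),-P)=o(t_k^2).\tag{4.10}$$
Let $\eta_k$ and $R_k$ be as in Lemma 2.1.

(1) *The limit direction.* Put $\chi_k(x,\xi)=1_{\{\xi<u_k(x)\}}-1_{\{\varphi(x)<0\}}$. Then $s\chi_k\ge0$ and $v_k=\int_\alpha^\beta\chi_k\,d\xi$. For compact $K\subset O$,
$$t_k^{-1}\int_K|v_k|\,dx\le1+Ct_k^{-1}|K\cap\{|\varphi|<t_k\}|\le C_K .$$
Along a subsequence, $\mathcal M(\zeta)=\lim t_k^{-1}\iint\zeta\chi_k$ therefore exists for all $\zeta\in C_c(D(O))$.

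Pointwise we have $(\varphi-t_k\zeta)\chi_k\ge(\varphi-t_k\zeta)\chi_{t_k}^\zeta$. Multiply by $\theta_\lambda/t_k^2$, where $\lambda\in\Lambda$, and integrate. Lemma 4.1, together with $\zeta\hat\zeta=\hat\zeta^2\le\zeta^2$, gives
$$\liminf_k\frac1{t_k^2}\int_\Omega\varphi^\lambda v_k\,dx\ge\mathcal M(\theta_\lambda\zeta)-\frac12\int\theta_\lambda\zeta^2d\mu.\tag{4.11}$$
For $\lambda=\bar\lambda$ the left side is $1$. Replacing $\zeta$ by its multiples, we find $|\mathcal M(\zeta)|\le\sqrt2\,\|\zeta\|_{L^2(\mu)}$. Hence $\mathcal M(\zeta)=\int\zeta h\,d\mu$ for some $h\in L^2(\mu)$. Since $s$ is constant near each point of $\Gamma_r$, we have $sh\ge0$ on $D(\Gamma_r)$. Letting $\zeta\to h$ in $L^2(\mu)$ in (4.11), we get
$$\liminf_k\frac1{t_k^2}\int_\Omega\varphi^\lambda v_k\,dx\ge\frac12\int\theta_\lambda h^2d\mu\qquad\forall\lambda\in\Lambda.\tag{4.12}$$

(2) *The direction $h$ is critical.* The first condition in (4.7) says that $\nu$ is finite. Thus $\|h\|_W<\infty$, and $\|v_k\|_W=O(t_k)$ by (3.6).

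Let $K_r$ be the closed $r$-neighborhood in $\bar\Omega$ of the compact set $\bar\Omega\setminus O$. Then $\nu(K_r)\to0$ as $r\to0$. Choose $\psi_r\in C_c(O)$ with $0\le\psi_r\le1$ and $\psi_r=1$ outside $K_r$. By step (1) and Lemma 2.2,
$$t_k^{-1}G'(\bar u)(\psi_rv_k)\to G'(\psi_rh),\qquad\|t_k^{-1}z_{\psi_rv_k}-z_{\psi_rh}\|_\varphi\to0 .$$
For $\tilde v_k=(1-\psi_r)v_k$, estimate (2.5) and the Cauchy–Schwarz inequality give
$$|G'(\bar u)\tilde v_k|+\|z_{\tilde v_k}\|_\varphi\le C\int_{K_r}W|v_k|\,dx+Ct_k\|v_k\|_{L^1}^{1/2}.$$
After division by $t_k$, the upper limit is at most $C\nu(K_r)^{1/2}$, by (3.6). Furthermore, (2.3) and (2.5) show that
$$\int_\Omega W|R_k|\,dx+\|z_{R_k}\|_\varphi\le C\int_\Omega(1+W)\eta_k^2\,dx=o(t_k).$$
Letting $r\to0$, we conclude that
$$G(u_k)/t_k\to G'h,\qquad\|\eta_k/t_k-z_h\|_\varphi\to0.\tag{4.13}$$
By (4.10), $G'h\in-P$.

If $\vartheta=1$, then $\omega(K_r)\to0$ and $\|v_k\|_{L^1}=O(t_k)$. The same splitting, now with (3.7) and (2.4), gives
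$$\frac{J(u_k)-J(\bar u)}{t_k}=\frac1{t_k}\iint\ell\chi_k+o(1)\to J'h .$$
Hence $J'h\le0$ by (4.10). In both cases $h\in\mathcal C$.

(3) *Conclusion.* For $\lambda\in\Lambda\subset P^+$, (4.10) gives $\lambda\cdot G(u_k)\le o(t_k^2)$. By (2.2), (3.3) and (4.13),
$$\limsup_k\frac1{t_k^2}\int_\Omega\varphi^\lambda v_k\,dx\le\frac12\int_\Omega\varphi^\lambda\bar f_{yy}z_h^2\,dx.\tag{4.14}$$
Together with (4.12), this yields $Q(h)\le0$, so $h=0$. For $\lambda=\bar\lambda$, (4.14) now reads $1\le0$, a contradiction. □

The next theorem shows that neither part of (4.7) can be weakened if (4.8) is to hold.

**Theorem 4.4.** *For an abnormal feasible control $\bar u$, the following are equivalent.*

(i) *There is $\delta>0$ such that $Q(h)\ge\delta\|h\|_W^2$ for all $h\in\mathcal C$.*

(ii) *Condition (4.7) holds.*

(iii) *The growth estimate (4.8) holds for some $\varepsilon,\delta>0$.*

*Proof.* (i)⇒(ii). The directions $h^a$ of (4.4) belong to $\mathcal C$. Applied to them, (i) gives $(\int Wa\,d\omega)^2\le C\int a^2d\omega$. The admissible functions $a$ are dense in the positive cone of $L^2(\Sigma_r,\omega)$, so $W\in L^2(\Sigma_r,\omega)$.

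Let $h\in\mathcal C\setminus\{0\}$. If $\|h\|_W>0$, then $Q(h)>0$ by (i). Otherwise $h$ is carried by $D(\Gamma_r)$. Then $z_h=0$ and $Q(h)\ge Q_{\bar\lambda}(h)=\|h\|^2_{L^2(\mu)}>0$.

(ii)⇒(iii) is Theorem 4.3.

(iii)⇒(i). By (iii), $\bar u$ is a local solution, so $Q\ge0$ on $\mathcal C$. Let $h\in\mathcal C$ and $\gamma>Q(h)$. Insert the controls of Lemma 4.2 into (4.8), divide by $t^2$ and let $t\to0$. Since the tolerance in that lemma is arbitrary, we obtain $\frac12\gamma|e|\ge\delta\|h\|_W^2$. Now let $\gamma\downarrow Q(h)$. □

**Remark 4.1.** Let $\Lambda=\{\bar\lambda\}$, and let $h$ be independent of $\xi$ and carried by $D(\Sigma_r)$. It represents the surface density $k=(\beta-\alpha)h/|\nabla\varphi|$, and the first term of $Q(h)$ equals $\int_{\Sigma_r}|\nabla\varphi|k^2/(\beta-\alpha)\,d\mathcal H^{n-1}$. This is the curvature term of [9, 10]. The dependence on $\xi$ matters here because spreading the jump lowers the cost at first order, as (4.4) shows.

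**Remark 4.2.** The integral in (4.7) may converge when $\Sigma$ reaches $\Gamma$, although $\nabla\varphi$ vanishes at the junction. Take $A=-\Delta$ and $f=0$ in the unit ball, two equality constraints at $x_2=-x_1$, and $\varphi$ proportional to $\varphi_1-\varphi_2$. The explicit Green function gives $|\nabla\varphi|\asymp\rho\asymp W$ on $\Sigma$. Thus $\nu(\Sigma)<\infty$ and $\omega(\Sigma)=\infty$.

The integral diverges, for instance, if two nodal lines of a smooth planar $\varphi$ cross inside $\Omega$. Then Theorem 4.2 still applies and Theorem 4.4 excludes (4.8), but we have no sufficient condition for optimality.

**Remark 4.3.** If $\nu(\Sigma)<\infty$, an abnormal control is isolated in the feasible set with respect to the $L^\infty$ norm. This is why we work with $L^2$-local solutions. To see it, let $u_k\ne\bar u$ be feasible with $\|v_k\|_\infty\to0$. Then (3.6) gives $\|v_k\|_W=o(t_k)$, and (2.3) and (2.5) give $\|\eta_k\|_\varphi=o(t_k)$. But $\bar\lambda\cdot G(u_k)\le0$ and (2.2) imply $t_k^2\le C\|\eta_k\|_\varphi^2$, which is impossible.

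**Example 4.1.** We construct an abnormal control that is not isolated in the feasible set and that is a strict local solution for some costs but not a local solution for others.

Let $A=-\Delta$, $\alpha=-1$, $\beta=1$, $n_e=2$ and $m=3$. Let $\varphi_j$ be the Green functions of $-\Delta+1$ with poles at three distinct points $x_j$. The quotient $\varphi_2/\varphi_1$ is bounded near $\Gamma$, tends to $0$ at $x_1$ and tends to $\infty$ at $x_2$. By Sard's theorem it has a regular value $c_0$ larger than its value at $x_3$ and than its supremum near $\Gamma$.

Let $\bar\lambda$ be the positive multiple of $(c_0,-1,0)$ for which $\varphi=\varphi^{\bar\lambda}$ has $L^1$ norm one. Then $\Sigma$ is a compact regular hypersurface in $\Omega$ that avoids the points $x_j$, and $\varphi(x_3)>0$. In particular $\omega$ and $\nu$ are finite. Put
$$\bar u=-\operatorname{sign}\varphi,\qquad\bar y=(-\Delta+1)^{-1}\bar u,\qquad\sigma_j=\bar y(x_j).$$

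If $\varphi^\lambda=0$ on $\Sigma$ and $\lambda_2=0$, then $\varphi^\lambda$ vanishes in $\{\varphi<0\}$ by the maximum principle, so $\lambda=0$. In the notation of the proof of Lemma 4.2, this means $N=\mathbb R\bar\lambda$. Hence $\Lambda=\{\bar\lambda\}$, and there is $h_0\in\mathcal D_0$ with $G'h_0=(0,0,-1)$.

Write $\|\cdot\|$ for the norm of $L^2(\mu)$. Let $c_1=2\|h_0\|^2$, $B=B_r(x_3)$, $k=c_11_B/(|B|\varphi)$ and $\tau=1/\|k\|_\infty$. For $M\in\mathbb R$ define
$$f(x,y)=y+k(x)\tau^2\Big(1-\cos\frac{y-\bar y(x)}\tau\Big),\qquad L(x,y,u)=\frac{u^2}2-Mu\,\min\{\varphi_3(x),\max_\Sigma\varphi_3\}.$$
Assumptions (A1)–(A3) hold. Moreover $f(\cdot,\bar y)=\bar y$, $f_y(\cdot,\bar y)=1$ and $\bar f_{yy}=k$. Thus $\bar u$ is feasible and abnormal.

We have $z_h(x_3)=(G'h)_3$, and the $C^1$ norm of $z_h$ near $x_3$ is at most $C\|h\|$. Fixing $r$ small, we obtain for all $h$
$$\big|Q(h)-\|h\|^2+c_1(G'h)_3^2\big|\le\tfrac12\|h\|^2,\qquad J'h=\int\xi h\,d\mu-M(G'h)_3 .$$

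If $-M$ is large, then $h_0\in\mathcal C$ and $Q(h_0)<0$, so $\bar u$ is not a local solution. It follows that $\bar u$ is not isolated in the feasible set, which does not depend on $M$.

If $M$ is large, then (4.2) gives $|(G'h)_3|\le C\|h\|/M$ on $\mathcal C$, and so $Q(h)\ge\frac14\|h\|^2$ on $\mathcal C$. By Theorem 4.3, $\bar u$ is then a strict local solution. It is discontinuous, it is not isolated in the feasible set, and it has no Lagrange multiplier.
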